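# The Price of Waiting: Optimal Enrollment in Adaptive Experiments with Surrogates and Delayed Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive designs for delayed outcomes optimize the treatment allocation and take the enrollment schedule as given. We ask what happens when a cohort of $N$ subjects is available from the start and the schedule is optimized too. An oracle would enroll everyone at once. An adaptive design must hold some subjects back, and they lose follow-up time. We determine the minimax relative excess variance, up to constant factors, for every pair of delay distributions. If a fraction of order $t^\beta$ of outcomes arrives by time $t$ and lost follow-up has linear cost, the excess has order $N^{-2/(2+\beta)}$ for $\beta<2$, $N^{-1/2}\log^{3/2}N$ for $\beta=2$, and $(\log N/N)^{1/\beta}$ for $\beta>2$. The same rates govern the actual mean squared error over all designs and estimators. For $\beta<2$ we also find the sharp constant for the efficiency bound, which is a Bayes risk in a version of Chernoff's sequential test for the sign of a drift. An imperfect surrogate leaves the rate unchanged, but it lowers this constant.

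## 1 Introduction

### 1.1 Motivation

Shi, Wei and Wang [15] study covariate-adjusted response-adaptive (CARA) experiments in which a surrogate is seen immediately and the primary outcome arrives after a random delay. Their efficiency bound depends on the treatment probabilities $e_t$ and on the fractions $r_t$ enrolled at each stage. They minimize it over $e_t$, and they suggest that their theory can also inform the choice of $r_t$.

Minimizing the bound over $r_t$ gives an awkward answer: put everyone in the first stage, where follow-up is longest. That experiment cannot adapt, so it cannot find the allocation that the bound calls for. The conflict arises whenever subjects come from an existing list, such as a patient registry, a baseline survey or a user base, and the analysis has a deadline. How many subjects should be held back, and for how long? What is the unavoidable loss, and can a surrogate remove it?

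We make two contributions.

1. On the methodological side, we give an enrollment rule that holds back only those subjects whose arm is still in doubt. It is rate-optimal for all delay distributions (Theorem 1). With exponential delays its relative excess variance has order $N^{-2/3}$. A design with one prespecified look loses at least order $N^{-1/2}$, and a fixed staged schedule loses a constant.

2. On the theoretical side, we find a phase transition in the rate (Corollary 1). Below the transition we obtain the sharp constant, including its dependence on the surrogate (Theorem 2). We also prove that no estimator can avoid the loss (Theorem 3).

### 1.2 Related literature

**Adaptive designs with delays.** Classical procedures keep their first-order behavior when delays are short relative to the trial [7, 17]. The closest works are [15] and [14]. They allow delays as long as the trial and prove first-order results for a given schedule. Chick, Forster and Pertile [4] study when to stop recruiting at a fixed rate in a Bayesian adoption problem. We know of no earlier minimax result for the joint choice of enrollment times and arms.

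**Adaptive Neyman allocation.** First-order efficiency is treated in [6, 2], and the cost of learning the allocation in [18, 5, 13, 16]. Zhao [18] obtains a relative excess of about $N^{-(m-1)/m}$ with $m$ stages, and a lower bound of order $1/N$. In these models waiting between stages is free. Theorem 1 gives order $1/N$ in that special case.

**Surrogates.** Their value for estimation is studied in [8] and their use in design in [1, 10]. As in [8, 15], we impose no surrogacy criterion.

**Sequential testing.** Our limit problem extends that of Chernoff [3]. Our confidence radii have the shape of Lai's boundaries [11], and Lemma 2 is a change of measure in the style of [12]. Splitting an irreversible control into stopping problems is an idea from singular control [9].

## 2 Problem setup

There are $N$ subjects, and the analysis takes place at time $T$. Subject $i$ is enrolled at a time $E_i\in[0,T]$ in an arm $A_i\in\{0,1\}$. A surrogate $S_i$ in a finite set $\mathcal S$ is seen at enrollment. The outcome $Y_i\in[0,1]$ is seen at time $E_i+D_i$, provided this is at most $T$.

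In arm $a$, the pair $(S,Y)$ has unknown law $P_a$. The delay $D\in[0,\infty]$ is independent of $(S,Y)$ and has known distribution function $\rho_a$. Formally, each arm has an independent list of $N$ i.i.d. triples $(S,Y,D)$, and its $j$th subject receives the $j$th entry.

A *design* enrolls subjects in sequence, using the data visible so far and external randomness. Any number may enter at the same instant, and all must enter by $T$. We work in one covariate stratum. With discrete baseline covariates, the design objective is a sum over strata and the algorithm can be run in each.

Write $\bar\rho_a=\rho_a(T)$, $\mu_a=\mathbb E_aY$ and $\mu_a(s)=\mathbb E_a[Y\mid S=s]$. The estimand is $\tau=\mu_1-\mu_0$. Put
$$u_a=\mathbb E_a\{Y-\mu_a(S)\}^2,\qquad v_a=\operatorname{Var}_a\mu_a(S).$$
Fix $0<\eta<\min(1/10,1/|\mathcal S|)$ and assume $\bar\rho_a\ge\eta$. The model $\mathcal P$ consists of all $P=(P_0,P_1)$ with $u_a\ge\eta$ and $P_a(S=s)\ge\eta$ for all $a,s$. Throughout, $N\ge N_0(\eta)$, and the positive constants $c,C$ may change from line to line.

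## 3 Design objective

Let $M_a$ be the fraction of the cohort assigned to arm $a$, and let $H_a(t)$ be the fraction enrolled in arm $a$ strictly after time $t$. Let $\nu_a$ be the law of $T-D$ given $D\le T$ in arm $a$. The follow-up lost by waiting is
$$W_a=\int H_a(t)\,\nu_a(dt)=\frac1N\sum_{i:A_i=a}\Big\{1-\frac{\rho_a(T-E_i)}{\bar\rho_a}\Big\}.$$
The efficiency bound of [15, Theorem 3], evaluated at the realized design, is
$$V=\sum_a\Big\{\frac{u_a}{\bar\rho_a(M_a-W_a)}+\frac{v_a}{M_a}\Big\}.$$
Put $\theta_a=u_a/\bar\rho_a+v_a$. The oracle enrolls the fraction $q_a=\sqrt{\theta_a}/(\sqrt{\theta_0}+\sqrt{\theta_1})$ in arm $a$ at time zero and obtains $V^*=(\sqrt{\theta_0}+\sqrt{\theta_1})^2$. Since $\theta_a\in[\eta,1/(4\eta)]$, we have $q_a\ge5\eta/3$.

Write $q=q_1$ and $M=M_1$. From $\theta_a=V^*q_a^2$ we get
$$\mathcal L:=\frac V{V^*}-1=\frac{(M-q)^2}{M_0M_1}+\sum_a\frac{u_aW_a}{V^*\bar\rho_aM_a(M_a-W_a)}.\tag{1}$$
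The *regret* of a design is $\mathcal R_N(P)=\mathbb E_P\mathcal L$. The first term of (1) is the cost of misallocation and the second is the cost of waiting.

The difficulty of learning $\theta_a$ is described by
$$\phi_a=(Y-\mu_a)^2+(1/\bar\rho_a-1)\{Y-\mu_a(S)\}^2,\qquad\psi_a=\phi_a-\mathbb E_a[\phi_a\mid S],\qquad\omega_a=\mathbb E_a\psi_a^2.$$
Differentiating $\theta_a=\operatorname{Var}_aY+(1/\bar\rho_a-1)u_a$ shows that $\psi_a$ is the influence function of $\theta_a$ when the law of $S$ is known. We call $P$ *regular* if the inequalities defining $\mathcal P$ are strict and $\omega_0,\omega_1>0$. Neighborhoods are taken in total variation.

## 4 Proposed design strategy

Picture the cohort as the interval $[0,1]$, with treatment filling it from the left and control from the right. At any time the subjects still waiting form an interval $[L,U]$. We maintain it as a confidence interval for $q$.

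The design starts with a pilot in each arm. Let $\hat q_k$ be the plug-in estimate of $q$ from the first $2^k$ pilot pairs $(S,Y)$ to be completed in each arm, with $\hat\theta_a$ clipped to $[\eta,1/(4\eta)]$. Ties in arrival are broken by index. The map $(x,p)\mapsto x^2/p$ is Lipschitz on $0\le x\le p$, so $\theta_a$ is a Lipschitz function of the means of $Y^2$, $Y1_{S=s}$ and $1_{S=s}$. By Hoeffding's inequality there is $c_0=c_0(\eta)>0$ with
$$\mathbb P(|\hat q_k-q|>z)\le C\exp(-c_02^kz^2).\tag{2}$$

> **Algorithm 1: enrollment by shrinking intervals**
>
> **Input:** a pilot fraction $\pi\in(0,\eta]$ and a tolerance $\varepsilon\in[1/N,1]$. Set $K=\max\{0,\lfloor\log_2(\pi\eta/(4\varepsilon))\rfloor\}$ and $z_k=\sqrt{(K-k)/(c_02^k)}$.
>
> 1. At time 0, enroll $\lceil\pi N\rceil$ pilot subjects in each arm. Set $L=1-U=\lceil\pi N\rceil/N$.
> 2. For $k=0,\dots,K$, wait until each pilot arm has returned $2^k$ outcomes. Let $L'$ and $U'$ be the multiples of $1/N$ in $[L,U]$ nearest to $\hat q_k-z_k$ and $\hat q_k+z_k$. Draw $N(L'-L)$ waiting subjects at random for treatment and $N(U-U')$ for control. Replace $[L,U]$ by $[L',U']$.
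> 3. If the loop is unfinished at time $T$, enroll the remaining subjects in control.

Since $z_K=0$, the last pass enrolls everyone. The factor $K-k$ makes the early waves more cautious, because an early mistake is large and cannot be undone.

## 5 Theoretical investigation

Let $\rho=\min(\rho_0,\rho_1)$ and $n(t)=1+N\rho(t)$. Define
$$h_\varepsilon(n)=\min\Bigg\{1,\sqrt{\frac{\log_+\{1/(\varepsilon n)\}}{n}}\Bigg\},\qquad\Psi_N(\varepsilon)=\sum_a\int h_\varepsilon(n(t))\,\nu_a(dt),$$
$$\Phi_N=\min_{1/N\le\varepsilon\le1}\{\varepsilon+\Psi_N(\varepsilon)\}.$$
Up to constants, $h_\varepsilon(n(t))$ is the fraction that must still be waiting at time $t$ if misallocation is to cost at most $\varepsilon$. It is nonincreasing in both $t$ and $\varepsilon$.

**Theorem 1 (Minimax regret).** *There are $c,C>0$, depending only on $\eta$, such that for all delay distributions*
$$c\,\Phi_N\le\inf_{\rm designs}\ \sup_{P\in\mathcal P}\mathcal R_N(P)\le C\,\Phi_N.$$
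*Algorithm 1 attains the upper bound with $\pi=\eta$ and the minimizing $\varepsilon$. The lower bound also holds on every neighborhood of a regular $P$, with $c$ depending in addition on $P$, the neighborhood and $\bar\rho_0,\bar\rho_1$.*

By the local statement, a surrogate cannot improve the rate at any regular law. For fixed delay distributions, dominated convergence shows that $\Phi_N\to0$ exactly when $\nu_a\{t:\rho(t)=0\}=0$ for both arms. In words, waiting for the very first outcomes must cost nothing.

**Corollary 1 (Three regimes).** *Suppose that $\rho(t)\asymp t^\beta$ for some $\beta>0$, and $\rho_a(T)-\rho_a(T-t)\asymp t$ for both arms, as $t\downarrow0$. Then*
$$\Phi_N\asymp\begin{cases}N^{-2/(2+\beta)},&\beta<2,\\ N^{-1/2}(\log N)^{3/2},&\beta=2,\\ (\log N/N)^{1/\beta},&\beta>2.\end{cases}$$
*A design that enrolls only at time 0 and at one prespecified time has worst-case regret at least $cN^{-1/(1+\beta)}$. A design that enrolls a fixed positive fraction after a fixed positive time has regret bounded away from zero.*

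Delays that are sums of one, two or three independent exponential steps fall in the three regimes respectively.

For the sharp constant, assume that as $t\downarrow0$,
$$\rho_a(t)\sim b_at^\beta,\qquad\nu_a([0,t))\sim g_at,\qquad b_a,g_a>0,\quad0<\beta<2.\tag{3}$$
Define
$$\kappa=\frac1{q_0q_1},\qquad k_a=\frac{g_au_a}{\bar\rho_a\theta_a},\qquad\sigma^2=\frac{(q_0q_1)^2}4\sum_a\frac{\omega_a}{\theta_a^2q_ab_a}.\tag{4}$$
Consider observing $X(y)=\xi y^\beta+\sigma B(y^\beta)$ for $y\ge0$, where $B$ is a standard Brownian motion. A *test* consists of a stopping time $y^*$ and a decision $d\in\{0,1\}$ made at that time. Put
$$\Gamma_w=\inf_{(y^*,d)}\int_{-w}^w\mathbb E_\xi\big[k_dy^*+2\kappa|\xi|\,1\{d\ne1_{\xi>0}\}\big]\,d\xi,\qquad\Gamma(P)=\lim_{w\to\infty}\Gamma_w.\tag{5}$$
For $\beta=1$ and $k_0=k_1$, this is Chernoff's problem [3] with a flat prior.

**Theorem 2 (Sharp constant).** *Assume (3). On the set where $\omega_0,\omega_1>0$, the function $\Gamma$ is finite, positive and continuous.*

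*(a) For every regular $P$, every neighborhood $\mathcal N$ of $P$ and every sequence of designs,*
$$\liminf_{N\to\infty}N^{2/(2+\beta)}\sup_{Q\in\mathcal N}\mathcal R_N(Q)\ge\Gamma(P).$$

*(b) Let $\eta'>0$ and $\mathcal P'=\{P\in\mathcal P:\omega_0,\omega_1\ge\eta'\}$. One sequence of designs satisfies*
$$\limsup_{N\to\infty}\ \sup_{P\in\mathcal P'}\big\{N^{2/(2+\beta)}\mathcal R_N(P)-\Gamma(P)\big\}\le0.$$

A sequential test appears because the position $x\in[0,1]$ should be treated exactly when $x<q$. The squared error $(M-q)^2$ is the integral of $2|x-q|$ over the wrongly assigned positions. Each position therefore tests the sign of $q-x$ under linear loss, and pays for the time it takes.

As in [18], the regret is defined through a variance formula, which need not equal the error of an estimator after adaptive sampling. The next result shows that the rates do not depend on this choice.

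**Theorem 3 (Actual mean squared error).** *For all delay distributions, with constants depending only on $\eta$,*
$$c\,\Phi_N-C\frac{\log N}N\le\inf_{{\rm designs},\ \hat\tau}\ \sup_{P\in\mathcal P}\Big\{\frac{N\,\mathbb E_P(\hat\tau-\tau)^2}{V^*(P)}-1\Big\}\le C\,\Phi_N+C\frac{\log N}N.$$

In all three regimes of Corollary 1, the term $\log N/N$ is negligible.

## 6 Case study: what a surrogate is worth

Suppose $\bar\rho_0=\bar\rho_1=1$. The surrogate then has no effect on $q$ or $V^*$, so all its value lies in the regret. Suppose that in each arm it explains a fraction $R^2_{\rm mean}$ of the variance of $Y$ and a fraction $R^2_{\rm sq}$ of the variance of $(Y-\mu_a)^2$.

Compared with having no surrogate, the waiting costs $k_a$ are multiplied by $1-R_{\rm mean}^2$, and the noise $\sigma^2$ by $1-R^2_{\rm sq}$. By the scaling relation (7) below, $\Gamma$ is multiplied by exactly
$$(1-R^2_{\rm mean})^{2\beta/(2+\beta)}\,(1-R^2_{\rm sq})^{2/(2+\beta)}.$$
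The second factor has no counterpart in the efficiency bound. A surrogate that predicts only the spread of the outcome does nothing for the bound, yet it improves the design.

For example, let the delays be uniform on $[0,T]$, and let the arms share a variance and a kurtosis $\chi$. The local minimax regret is then asymptotic to
$$\frac{\Gamma_\circ}{4}\Big\{\frac{(1-R^2_{\rm mean})(1-R^2_{\rm sq})(\chi-1)}N\Big\}^{2/3},$$
where $\Gamma_\circ$ is the value of (5) at $\beta=\kappa=k_0=k_1=\sigma=1$. For a binary outcome with mean different from $1/2$, the two fractions coincide. A surrogate explaining half of its variance multiplies the regret by $2^{-4/3}\approx0.40$.

## 7 Discussion

When the schedule is part of the design, the cost of adaptation depends on both ends of the delay distribution. Its behavior near zero determines how fast the allocation is learned, and its behavior near $T$ determines what waiting costs.

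We assume unrestricted enrollment capacity, bounded outcomes and known delay laws. Algorithm 1 uses those laws only through $\bar\rho_a$ and $\varepsilon$, and its constants are not tuned for small samples. The sharp constant is proved for the regret with $\beta<2$. For $\beta\ge2$, and for the actual mean squared error, we determine the rate only.

# Technical Appendix

## A Proofs

Put $\ell=(M-q)^2+W_0+W_1$. By (1), $\mathcal L\ge c\ell$ for every design. If a fraction $\pi$ enters each arm at time zero, then $M_a-W_a\ge\pi$ and $\mathcal L\le C_\pi\ell$. Since $\Psi_N(1)=0$, we have $\Phi_N\le\varepsilon+\Psi_N(\varepsilon)$ for all $\varepsilon\ge1/N$.

### A.1 Proof of Theorem 1

**Lemma 1.** *In steps 1 and 2 of Algorithm 1, the distance from $q$ to $[L,U]$ never exceeds a variable $G$ with $\mathbb EG^2\le C2^{-K}$, where $C$ does not depend on $\pi$. At each time $t$,*
$$\mathbb E(U-L)\le C_\pi\{h_\varepsilon(n(t))+\varepsilon\}.$$
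*Step 3 is reached with probability at most $C_\pi\varepsilon$.*

*Proof.* Take $G=1/N+\max_{k\le K}(|\hat q_k-q|-z_k)_+$. By induction, $L\le q+G$ and $U\ge q-G$. Integrating (2) gives
$$\mathbb E(|\hat q_k-q|-z_k)_+^2\le C2^{-k}e^{-(K-k)}=C2^{-K}(2/e)^{K-k}.$$
Summing over $k$ proves the first claim.

The other claims are trivial if $\varepsilon>\pi\eta/4$, so assume the contrary. By the binomial lower-tail bound,
$$\mathbb P\{\text{a pilot arm has fewer than }\pi N\rho(t)/2\text{ outcomes at time }t\}\le2e^{-\pi N\rho(t)/8}.\tag{6}$$
If $n(t)\ge1/(e\varepsilon)$ or $t=T$, then $N\rho(t)\ge\eta/\varepsilon$. The loop has then finished, except with probability at most $C_\pi\varepsilon$.

Otherwise $h_\varepsilon(n(t))\ge n(t)^{-1/2}$. This absorbs both the probability in (6) and the case $\pi N\rho(t)<2$. In the remaining case, either the loop has finished or its last completed pass has $2^k\ge\pi N\rho(t)/4$. Then $U-L\le\min(1,2z_k+1/N)\le C_\pi h_\varepsilon(n(t))$. ∎

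If the loop finishes, then $|M-q|\le G$. Also $H_a(t)\le U-L$ at time $t$. Hence $\mathbb E\ell\le C_\pi\{\varepsilon+\Psi_N(\varepsilon)\}$, which proves the upper bound.

**Lemma 2.** *Fix a design, an arm $a$ and a time $t$, and let $b$ be an arm with $\rho_b(t)=\rho(t)$. Let $C_1\gamma^2\le1/4$, suppose $h_{e\varepsilon}(n(t))>0$, and put $x=\gamma h_\varepsilon(n(t))$. Suppose that $P,Q\in\mathcal P$ differ only in the law of $Y$ given $S$ in arm $b$, and that*
$$q_a(Q)\le q_a(P)-3x,\qquad\mathrm{KL}(P_b\|Q_b)\le C_1x^2,\qquad\max(\mathbb E_P\ell,\mathbb E_Q\ell)\le\gamma^2\varepsilon/32.$$
*Then $\mathbb E_PH_a(t)\ge x/2$.*

*Proof.* Put $n=n(t)$ and $\lambda=nh_\varepsilon(n)^2=\min\{n,\log(1/(\varepsilon n))\}\ge1$. Under either law, Markov's inequality gives
$$\mathbb P(|M-q|\ge x)\le\frac{\varepsilon n}{32\lambda}\le\frac{e^{-\lambda}}{32}.$$
Let $\mathcal A$ be the event that the fraction enrolled in arm $a$ by time $t$ is at least $q_a(P)-2x$. Then $Q(\mathcal A)\le e^{-\lambda}/32$.

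The event $\mathcal A$ is determined by the external randomness, all listed surrogates and delays, and the listed outcomes with $D\le t$. The divergence between the two laws of these data is at most $N\rho_b(t)C_1x^2\le\lambda/4$. By data processing,
$$\lambda/4\ge P(\mathcal A)(\lambda+\log32)-\log2,$$
so $P(\mathcal A)<1/4$. With $P$-probability at least $1/2$, therefore, $\mathcal A$ fails and $M_a\ge q_a(P)-x$. On this event $H_a(t)\ge x$. ∎

Now let $P$ be regular, and let $R$ be the supremum of $\mathbb E_Q\ell$ over a neighborhood. The tilt $dQ_b=(1+z\psi_b)\,dP_b$ preserves the law of $S$. It has divergence $O(z^2)$ and changes $\theta_b$ by $z\omega_b+O(z^2)$. It therefore moves $q_a$ in either direction at a nonzero rate.

Le Cam's two-point bound with $z\asymp N^{-1/2}$ gives $R\ge c/N$. For a small fixed $\gamma$ and $\varepsilon=32R/\gamma^2$, Lemma 2 gives
$$\mathbb E_PH_a(t)\ge\tfrac\gamma2\,h_{e\varepsilon}(n(t))\quad\text{for all }a,t.$$
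Integrating against $\nu_a$ yields $R\ge c\Psi_N(e\varepsilon)$. Thus $\Phi_N\le e\varepsilon+1/N+\Psi_N(e\varepsilon)\le CR$.

For the global bound, take $S$ uniform and $Y$ an independent Bernoulli$(1/4)$ variable. The constants are then uniform over $\bar\rho_a\in[\eta,1]$. ∎

### A.2 Proof of Corollary 1

We have $\nu_a([0,t))\asymp t$, and the integrand of $\Psi_N$ is nonincreasing. Integrating over its level sets shows that we may replace $\nu_a$ by Lebesgue measure. For $C/N\le\varepsilon\le c$, a change of variables then gives
$$\Psi_N(\varepsilon)\asymp N^{-1/\beta}\int_0^\infty h_\varepsilon(1+n)\,n^{1/\beta-1}\,dn.$$
Split the integral at $n=\log(1/\varepsilon)$. Its order is $\varepsilon^{1/2-1/\beta}$ for $\beta<2$, $\log^{3/2}(1/\varepsilon)$ for $\beta=2$, and $\log^{1/\beta}(1/\varepsilon)$ for $\beta>2$. Minimizing over $\varepsilon$ gives the three rates. The restriction $\varepsilon\ge C/N$ changes the minimum by only $O(1/N)$.

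Suppose enrollment occurs only at times $0$ and $t$, and define $R$ as above. Since $M$ is determined at time $t$, the two-point bound gives $R\ge c/n(t)$. Unless $R\ge c$, Lemma 2 at time $0$ gives $\mathbb E_PH_a(0)\ge c$, so $R\ge ct$. These two bounds imply $R\ge cN^{-1/(1+\beta)}$. The last claim follows from the definition of $W_a$. ∎

### A.3 Proof of Theorem 2

Put $\Delta=N^{-1/(2+\beta)}$, so that $N\Delta^\beta=\Delta^{-2}$. Constants may now depend on the delay laws and on $\eta'$.

**Step 0. Scaling and discretization.** The value $\Gamma(\kappa,k,\sigma)$ is nondecreasing and homogeneous of degree one in $(\kappa,k_0,k_1)$. Rescaling time gives $\Gamma(\kappa,k,\sigma)=\Gamma(\kappa,\sigma^{2/\beta}k,1)$. Substituting $\xi=r\xi'$ and $y=r^{-2/\beta}y'$ gives $\Gamma(\kappa,k,\sigma)=r^2\Gamma(\kappa,r^{-1-2/\beta}k,\sigma)$. Hence
$$\Gamma(\kappa,rk,r'\sigma)=r^{2\beta/(2+\beta)}(r')^{4/(2+\beta)}\,\Gamma(\kappa,k,\sigma).\tag{7}$$
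Part (a), whose proof does not use finiteness, and Corollary 1 show that $\Gamma$ is finite at one parameter value. Monotonicity and scaling then make it finite and continuous at all positive values. It is positive because, for $|\xi|\le1$, no test can both stop very early and distinguish $\xi$ from $-\xi$.

Let $\Gamma_{w,\mathbb G}\ge\Gamma_w$ be the value of (5) when stopping is restricted to the grid $\mathbb G=\{\delta,2\delta,\dots,\bar y\}$. In any experiment, consider a test with integrated risk $r$ under the truncated time cost $k_d(y^*\wedge\bar y)$. If $y^*\le\bar y$, round it up to the grid. Otherwise stop at $\bar y$ and choose the arm with smaller $k_a$. The second case has integrated probability at most $r/(k_{\min}\bar y)$. The resulting grid test therefore has risk at most
$$r+2wk_{\max}\delta+\frac{2\kappa w\,r}{k_{\min}\bar y}.\tag{8}$$

**Step 1. Every design is a family of tests.** Take $p\in(0,1)$ with $Np$ not an integer. Exactly one of two events occurs: arm 1 receives its $\lceil Np\rceil$th subject, or arm 0 receives its $\lceil N(1-p)\rceil$th. Call the time of this event $t_p$ and its arm $d_p$. Then
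$$(M-q)^2=\int_0^12|p-q|\,1\{d_p\ne1_{p<q}\}\,dp,\qquad W_a=\int_0^11\{d_p=a\}\,\nu_a([0,t_p))\,dp.\tag{9}$$
Let $\mathcal F^p_t$ be generated by the external randomness, all listed surrogates and delays, and the outcomes with $D\le t$ among the first $\lceil Np\rceil$ entries of list 1 and the first $\lceil N(1-p)\rceil$ entries of list 0. The design sees nothing more until position $p$ is filled. Hence $(t_p,d_p)$ is a test for this filtration.

**Step 2. The local experiment.** Put $\dot q_a=\partial q/\partial\theta_a=\pm q_0q_1/(2\theta_a)$ and $\alpha_a=\dot q_a/(\sigma^2q_ab_a)$. By (4),
$$\sum_a\dot q_a\alpha_a\omega_a=1,\qquad\sum_aq_ab_a\alpha_a^2\omega_a=\sigma^{-2}.$$
For bounded $\zeta$, let $P_\zeta$ have density $1+z\alpha_a\psi_a$ with respect to $P_a$ in arm $a$. Choose $z=\Delta\zeta+O(\Delta^2)$ so that $q(P_\zeta)=q+\Delta\zeta$.

Fix $x$ and let $p=q+\Delta x$. The field $\mathcal F^p_{y\Delta}$ reveals $\{1+o_P(1)\}q_ab_ay^\beta\Delta^{-2}$ outcomes of list $a$. Let $X_N(y)=\sigma^2\Delta\sum\alpha_a\psi_a$, summed over the revealed entries. Taylor expansion gives
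$$\log\frac{dP_\zeta}{dP}\Big|_{\mathcal F^p_{y\Delta}}=\frac{\zeta X_N(y)}{\sigma^2}-\frac{\zeta^2y^\beta}{2\sigma^2}+o_P(1),$$
uniformly over $y\in\mathbb G$ and bounded $\zeta$. Under $P$, given the surrogates and delays, $X_N$ has independent centered increments. By the Lindeberg theorem, their conditional laws converge in probability to those of $\sigma B(y^\beta)$.

Define the continuous function
$$f_y(X)=\min_d\int_{x-w}^{x+w}\big[k_dy+2\kappa|\zeta-x|\,1\{d\ne1_{\zeta>x}\}\big]\exp\Big(\frac{\zeta X}{\sigma^2}-\frac{\zeta^2y^\beta}{2\sigma^2}\Big)\,d\zeta.$$
For each fixed $F>0$, a change of measure shows that every grid test has integrated risk at least $\mathbb E_P[F\wedge f_{y^*}(X_N(y^*))]-o(1)$.

Conditionally on the surrogates and delays, the infimum of this expectation is given by finitely many steps of backward induction. Each step preserves locally uniform convergence of uniformly bounded continuous functions, because the increments converge weakly. The infimum therefore tends to its Gaussian counterpart.

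Now let $F\to\infty$, using that each $f_y(\sigma B(y^\beta))$ is integrable, and substitute $\xi=\zeta-x$. The lower limit of the risks of grid tests is at least $\Gamma_{w,\mathbb G}$. Backward induction also shows that an optimal Gaussian grid test needs $X$ only at the grid points.

**Step 3. Proof of (a).** Fix $J>w$. Write $(\Delta y_x,d_x)$ for the test at position $q+\Delta x$. Under $P_\zeta$ with $|\zeta|\le J$,
$$\frac{\mathcal L}{\Delta^2}\ge\{1-o(1)\}\int_{|x|\le J-w}\big[k_{d_x}(y_x\wedge\bar y)+2\kappa|\zeta-x|\,1\{d_x\ne1_{\zeta>x}\}\big]\,dx.$$
If $|M-q(P_\zeta)|\le\Delta^{1/2}$, this follows from (1), (3) and (9). Otherwise the left side exceeds $1/\Delta$, while the right side is bounded.

Average over $\zeta$ uniform on $[-J,J]$, and discard the terms with $|\zeta-x|>w$. By (8), Step 2 and Fatou's lemma,
$$\liminf_N\Delta^{-2}\sup_{\mathcal N}\mathcal R_N\ge\Big(1-\frac wJ\Big)\frac{\Gamma_w-2wk_{\max}\delta}{1+2\kappa w/(k_{\min}\bar y)}.$$
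Let $\delta\to0$ and $\bar y,J\to\infty$, and then let $w\to\infty$.

**Step 4. The design for (b): first phase.** Fix a small $\gamma>0$. Below, $C$ does not depend on $\gamma$ or $\delta$, and $C_\gamma$ does not depend on $\delta$. Run Algorithm 1 until time $\delta\Delta$, with $\pi=\gamma\eta$ and $\varepsilon=\pi\eta\gamma^2\Delta^2/8$. By Lemma 1,
$$\mathbb EG^2\le C\gamma^2\Delta^2.$$
By the same lemma, the expected contribution to $W_0+W_1$ of the subjects enrolled so far is at most
$$C_\gamma\Delta^2\int_0^\delta y^{-\beta/2}\sqrt{\log(1/y)}\,dy+o(\Delta^2).\tag{10}$$
By (6), the remaining interval has $U-L\le w\Delta/2$, where $w=C_\gamma\delta^{-\beta/2}\sqrt{\log(1/\delta)}$, except with probability exponentially small in $\Delta^{-2}$. On the exceptional event, enroll everyone immediately. This adds $o(\Delta^2)$ to the regret.

Because $\beta<2$, we can fix $\delta$ so small that $w\delta\le\gamma$ and (10) is at most $\{\gamma+o(1)\}\Delta^2$. Choose a multiple $\bar y$ of $\delta$ in $[w/\gamma,2w/\gamma]$. Then (8) gives $\Gamma_{w,\mathbb G}\le\Gamma+C\gamma$, uniformly over the compact range of parameters that arise from $\mathcal P'$.

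**Step 5. Second phase.** For $y\in\mathbb G$, form a plug-in estimate $\tilde q(y)$. Take the surrogate frequencies from the pilot. Take the moments of $Y$ given $S$ from those first-phase subjects outside the pilot whose outcomes have arrived by time $y\Delta$.

Consider any weakly convergent sequence $P_N\to P$ in $\mathcal P'$, and write $q=q(P_N)$. Given the pilot, all first-phase enrollment times are fixed. For every $\iota\in(0,\delta]$, the interval $[L,U]$ at time $\iota\Delta$ shrinks to $q$ in probability. Hence $\tilde q(y)$ uses $\{1+o_P(1)\}(q_a-\pi)b_ay^\beta\Delta^{-2}$ outcomes from arm $a$. The surrogate frequencies have error $O_P(N^{-1/2})=o_P(\Delta)$.

The central limit theorem and the delta method now give, conditionally on the pilot and in probability,
$$\big(y^\beta\{\tilde q(y)-q\}/\Delta\big)_{y\in\mathbb G}\ \Rightarrow\ \big(\sigma_\pi B(y^\beta)\big)_{y\in\mathbb G}.\tag{11}$$
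Here $\sigma_\pi$ is defined by (4) with $q_ab_a$ replaced by $(q_a-\pi)b_a$.

On a fixed grid, the Gaussian risk is continuous in $(\kappa,k_0,k_1,\sigma_\pi)$, uniformly over tests. So a finite family contains a $\gamma$-optimal grid test for every parameter value in the compact range. Approximating their regions by finite unions of boxes, we may assume that all boundaries are null.

At time $\delta\Delta$, estimate the parameters consistently from the completed pilot pairs, and select the test with smallest estimated risk. Divide $[L,U]$ into cells of length $1/N$. For the cell with midpoint $p$, apply the test to $y^\beta\{\tilde q(y)-p\}/\Delta$. When it returns $(y^*,d)$, enroll one subject in arm $d$ at time $y^*\Delta$.

**Step 6. The regret of this design.** The treated positions need not form an interval. The first identity in (9) then becomes the inequality "$\le$", because a set of measure $|M-q|$ on one side of $q$ contributes at least $(M-q)^2$. We use it to bound
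$$\mathcal L'=\kappa(M-q)^2+\sum_a(k_a/g_a)W_a.$$

- First-phase positions contribute at most $\kappa G^2$ plus their waiting cost. In expectation this is at most $\{C\gamma+o(1)\}\Delta^2$.
- Second-phase positions within $w\Delta$ of $q$ contribute at most $\{\Gamma(\kappa,k,\sigma_\pi)+C\gamma+o(1)\}\Delta^2$ in expectation. This follows from (11) and bounded convergence, since the selected test depends only on the pilot.
- If some second-phase position is farther from $q$, then $G\ge w\Delta/2$. Such positions contribute at most $C(1+\bar y/w)G^2$, whose expectation is at most $C\gamma\Delta^2$.

All subjects enter by time $\bar y\Delta$, so $W_a=O(\Delta)$. If $|M-q|\le\Delta^{1/3}$, then (1) gives $\mathcal L\le\{1+o(1)\}\mathcal L'$. Otherwise $|M-q|\le2G$ and $W_a=o(G^2)$. For large $N$ we also have $M_a\ge\eta$, because the estimates $\hat q_k$ are clipped and $U-L=o(1)$. So in this case $\mathcal L\le CG^2$. Altogether,
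$$\limsup_N\Delta^{-2}\mathcal R_N(P_N)\le\Gamma(\kappa,k,\sigma_\pi)+C\gamma.$$
Weak compactness of $\mathcal P'$ makes this bound uniform. As $\gamma\to0$, $\sigma_\pi\to\sigma$ uniformly. Letting $\gamma$ decrease slowly enough with $N$ proves (b). ∎

### A.4 Proof of Theorem 3

Let $n_a$ be the number of outcomes observed in arm $a$. The difference $n_a-\sum_{A_i=a}\rho_a(T-E_i)$ is a sum of bounded martingale differences in enrollment order. For every design, therefore,
$$n_a/N-\bar\rho_a(M_a-W_a)\ \text{ has mean }0\text{ and variance at most }1/N.\tag{12}$$

**Step 1. From estimation error to design loss.** Let $S$ be uniform, and let $Y$ be an independent Bernoulli$(p_a)$ variable in arm $a$. These laws lie in $\mathcal P$ for $p\in I=[0.15,0.35]^2$.

Independently for each arm, draw $m_a$ uniformly from $[0.2,0.3]$, and then draw $p_a$ from $\mathrm{Beta}(\lambda m_a,\lambda(1-m_a))$. Take $\lambda=C\log N$. By Stirling's formula, for large $C$ the prior mass outside $I$ is at most $N^{-2}$, and the prior density is at least $c$ on $I'=[0.22,0.28]^2$.

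Given $m$ and the data, the $p_a$ are independent Beta variables with variances $\mathbb E[u_a\mid m,\text{data}]/(\lambda+n_a)$. So $N$ times the Bayes risk of any estimator is at least $\sum_a\mathbb E[u_a/x_a]$, where $x_a=(\lambda+n_a)/N\le2$.

Fix $p\in I$ and put $x_a^*=\bar\rho_aq_a$. We have
$$\frac1{x_a}=\frac1{x_a^*}-\frac{x_a-x_a^*}{x_a^{*2}}+\frac{(x_a-x_a^*)^2}{x_ax_a^{*2}},\qquad\frac{u_a}{x_a^{*2}}=\frac{V^*}{\bar\rho_a}.$$
By (12) and $\sum_a(M_a-q_a)=0$,
$$\sum_a\mathbb E_p\frac{u_a}{x_a}\ge V^*+V^*\,\mathbb E_p(W_0+W_1)+c\,\mathbb E_p(x_1-x_1^*)^2-\frac{C\lambda}N\ge V^*+c\,\mathbb E_p\ell-\frac{C\lambda}N.$$
We may clip $\hat\tau$ to $[-1,1]$, so parameters outside $I$ contribute at most $4/N$. The worst-case relative excess error is therefore at least $c\bar\ell-C\log N/N$, where $\bar\ell=\int_{I'}\mathbb E_p\ell\,dp$.

**Step 2. An averaged form of Theorem 1.** In this family, $\partial q_a/\partial p_b$ is bounded away from zero. Fix $a,t$ and a small $\gamma$, and put $\varepsilon=C\bar\ell+1/N$ with $C$ large. A shift of $p_b$ by a constant multiple of $\gamma h_\varepsilon(n(t))$, of size at most $0.01$, gives the separation and divergence required by Lemma 2.

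By Markov's inequality, for at least half of the points of $[0.23,0.27]^2$, both the point and its shift satisfy the loss condition of that lemma. Hence $\int_{I'}\mathbb E_pH_a(t)\,dp\ge c\,h_{e\varepsilon}(n(t))$. Integrating over $t$ gives $\bar\ell\ge c\Psi_N(e\varepsilon)$, so $\Phi_N\le C(\bar\ell+1/N)$. This proves the lower bound.

**Step 3. An estimator.** Run Algorithm 1 as in Theorem 1, and put $m=2^K\le\eta^2N/4$. Let $\mathcal D$ be generated by all listed delays and the first $m$ pilot pairs of each arm in arrival order. The design is $\mathcal D$-measurable. Given $\mathcal D$, the other pairs are independent with their original laws.

We treat one arm and drop its subscript, so that $q$ and $M$ stand for $q_a$ and $M_a$. There are $N'=NM-m$ other subjects and $n'=n-m$ other observed outcomes. Let $\hat p_s$ be the surrogate frequencies of the former and $\hat\mu_s$ the cell means of the latter. Put $\hat\mu'=\sum_s\hat p_s\hat\mu_s$.

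For $j\le m$, let $\check q_j$ be the estimate of this arm's target from the last pass with $2^k<j$, and let $\check q_1=1/2$. Put $\lambda_j=1/(N\check q_j)$ and
$$\hat\mu=\hat\mu'+\sum_{j\le m}\lambda_j\Big\{\frac{Y_j-\hat\mu_{S_j}}{\bar\rho}+\hat\mu_{S_j}-\hat\mu'\Big\}.$$
Let $\hat\tau$ be the difference of the two arm estimates, or $0$ if it is undefined.

Except with probability $Ce^{-cN}$, all $m$ pairs arrive and each cell contains at least $cN$ other outcomes. The estimator is bounded, so the exceptional event contributes only exponentially small terms, which we omit.

**Step 4. Its error.** Put $\lambda^*=1/(Nq)$, $\Lambda=\sum_j\lambda_j$ and $\bar\theta=u/\bar\rho^2+v$. Given $\mathcal D$, the bias of $\hat\mu$ is
$$\sum_j\lambda_j\big[\{Y_j-\mu(S_j)\}/\bar\rho+\mu(S_j)-\mu\big].$$
The weights are predictable, so the biases of the two arms are orthogonal martingales. By (2), $\mathbb E(\lambda_j-\lambda^*)^2\le C/(N^2j)$. Thus $N$ times the second moment of the bias is
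$$N\bar\theta\sum_j\mathbb E\lambda_j^2=\frac{\bar\theta m}{Nq^2}+\frac{2\bar\theta}q\,\mathbb E(\Lambda-m\lambda^*)+O\Big(\frac{\log N}N\Big).\tag{13}$$

Put $p_s=P(S=s)$ and $\Lambda_s=\sum_j\lambda_j1_{S_j=s}$. To compute the conditional variance, condition further on all surrogates. Then expand to second order in the empirical cell frequencies, which are unbiased with variance $O(1/N)$. This gives $N\operatorname{Var}(\hat\mu\mid\mathcal D)=F(Z)+O(1/N)$, where $Z=((\Lambda_s)_s,N'/N,n'/N)$ and
$$F(Z)=\frac{v(1-\Lambda)^2}{N'/N}+\sum_s\operatorname{Var}(Y\mid S=s)\,\frac{\{(1-\Lambda)p_s-(1/\bar\rho-1)\Lambda_s\}^2}{p_s\,n'/N}.$$

Expand $F$ around $Z^*=((p_sm\lambda^*)_s,\ q-m/N,\ \bar\rho q-m/N)$. Its second derivatives are bounded on the relevant range. Predictability gives $\mathbb E\Lambda_s=p_s\mathbb E\Lambda$. Both $\Lambda_s-p_s\Lambda$ and $\Lambda-m\lambda^*$ have $L^2$ norm $O(\sqrt m/N)$. Together with (12), this gives $\mathbb E\|Z-Z^*\|^2\le C(\mathbb E\ell+1/N)$. Therefore
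$$\mathbb EF(Z)=\frac\theta q-\frac{\bar\theta m}{Nq^2}-\frac{2\bar\theta}q\,\mathbb E(\Lambda-m\lambda^*)-\frac\theta{q^2}\,\mathbb E(M-q)+O\Big(\mathbb E\ell+\frac1N\Big).\tag{14}$$

The arms are independent given $\mathcal D$, so we add (13) and (14) over both arms. The terms in $\bar\theta$ cancel. The terms in $\mathbb E(M_a-q_a)$ also cancel, because $\theta_a/q_a^2=V^*$ in each arm. Since $\sum_a\theta_a/q_a=V^*$,
$$N\,\mathbb E(\hat\tau-\tau)^2\le V^*+C\,(\mathbb E\ell+\log N/N).$$
By Section A.1, $\mathbb E\ell\le C\Phi_N$, which completes the proof. ∎
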